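# A Short Proof of the Robustness of Bayes-Assisted Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayes-assisted conformal prediction ranks candidate responses by the posterior predictive density of a working model. Ashouritaklimi, Cortinovis and Caron (2026) proved that, under a heavy-tailed prior, this score approaches an increasing function of the Distance-To-Average (DTA) score as the residual mean diverges. Their proof combines Tweedie's formula, a tail theorem for normal scale mixtures, and the continuity theorem for moment generating functions. We prove the same theorem with none of these tools. Prior variances that cause appreciable shrinkage have exponentially small likelihood, while the normalising constant is at worst polynomially small, so the posterior discards them. The same inequality covers the extension to an estimated noise variance. We also give a short proof of the companion theorem that the empirical Bayes score produces intervals.

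## 1. Introduction

Conformal prediction turns any symmetric nonconformity score into prediction sets with finite-sample coverage under exchangeability (Vovk et al., 2005). The size of the sets depends on the score. A score built from a Bayesian working model (BWM) gives small sets when the prior is accurate (Hoff, 2023), but can give very large ones when it is not (Bersson & Hoff, 2024).

Ashouritaklimi, Cortinovis and Caron (2026), henceforth ACC, proposed the RoBAS scores to guard against this failure. Their main theorem concerns a Gaussian model for the residuals whose mean has a heavy-tailed normal scale mixture prior. It says that the prior's effect on the score disappears as the residual mean moves away from zero.

Their proof expresses the posterior cumulant generating function through a ratio of two marginal densities. To show that this ratio tends to one, they invoke a separate theorem giving the exact tail behaviour of the marginal (Cortinovis & Caron, 2024). When the noise variance is estimated, they prove a uniform version of that theorem and run the argument again.

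Exact tail behaviour turns out to be unnecessary. Given the prior variance, the predictive distribution is already Gaussian, and one only has to show that its shrinkage is small with high posterior probability. A crude lower bound on the marginal suffices, and it comes from discarding all but one interval of the defining integral.

This note contains:

- A proof of the robustness theorem under its original hypotheses, using only normal conjugacy, one inequality and bounded convergence.
- The estimated-variance theorem as a direct consequence of that inequality.
- A short proof of ACC's interval theorem, and an example showing that it fails for three calibration points.

## 2. Background

We recall residual-based conformal prediction (§2.1) and the two RoBAS scores (§2.2). We write
$$\varphi(u;V)=(2\pi V)^{-1/2}e^{-u^2/(2V)}$$
for the $\mathcal N(0,V)$ density.

### 2.1 Residual-Based Conformal Prediction

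Let $f$ be a fixed predictor, with calibration residuals $r_i=y_i-f(\mathbf x_i)$, $i=1,\dots,n$, and residual mean $\bar r_n$. Given a score function $s$ and a candidate residual $r$, set
$$s_i(r)=s(r_i,\mathbf r_{1:n,-i}\cup\{r\})\quad(i\le n),\qquad s_{n+1}(r)=s(r,\mathbf r_{1:n}),$$
where $\mathbf r_{1:n,-i}\cup\{r\}$ is the calibration vector with $r_i$ replaced by $r$. The conformal $p$-value and the prediction set at level $\alpha\in[0,1)$, for a response space $\mathcal Y\subseteq\mathbb R$, are
$$\rho(r)=\frac1{n+1}\sum_{i=1}^{n+1}\mathbb I\{s_i(r)\ge s_{n+1}(r)\},\qquad \mathcal C_\alpha=\{y\in\mathcal Y:\rho(y-f(\mathbf x_{n+1}))>\alpha\}.$$
The DTA score is $|r-\bar r_n|$.

### 2.2 The RoBAS Scores

The heavy-tailed BWM of ACC is
$$R_i\mid\theta\overset{\text{iid}}{\sim}\mathcal N(\theta,\sigma^2),\qquad \theta\mid\tau^2\sim\mathcal N(0,\gamma\tau^2),\qquad \tau^2\sim g.\tag{1}$$
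Here $\sigma,\gamma>0$, and $g$ is a probability density on $(0,\infty)$ with $g(w)\sim Cw^{-\delta}$ as $w\to\infty$, for some $C>0$ and $\delta>1$. The associated score is
$$s(r,\mathbf r_{1:n})=-p(r\mid\mathbf r_{1:n}).\tag{2}$$

Their empirical Bayes score, RoBAS-EB, is
$$s(r,\mathbf r_{1:n})=|r-c(\mathbf r_{1:n})|,\qquad c(\mathbf r_{1:n})=\frac{\widehat\upsilon^2}{\widehat\upsilon^2+\widehat\sigma^2/n}\,\bar r_n,\tag{3}$$
where $\widehat\sigma^2=\frac1n\sum_{i}(r_i-\bar r_n)^2$ and $\widehat\upsilon^2=\max(\bar r_n^2-\widehat\sigma^2/n,0)$. The centre $c$ is taken to be zero if the denominator vanishes.

## 3. Robustness and Shape of RoBAS

We treat the main theorem (§3.1), its estimated-variance version (§3.2) and the interval theorem (§3.3) in turn. All three are due to ACC. Complete proofs are in Appendix A, and none relies on a result from the papers cited.

### 3.1 Heavy-Tailed Working Model

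**Theorem 1 (Asymptotic robustness).** *Let $n\ge1$, and let $\mathbf r^{(m)}_{1:n}\in\mathbb R^n$ satisfy $|\bar r_n^{(m)}|\to\infty$ as $m\to\infty$. For the score (2) of BWM (1) and each $\Delta\in\mathbb R$,*
$$s\big(\bar r_n^{(m)}+\Delta,\mathbf r_{1:n}^{(m)}\big)\to h_n(|\Delta|),\qquad h_n(u)=-\varphi\big(u;\sigma^2(1+1/n)\big).$$
*The function $h_n$ is strictly increasing on $[0,\infty)$.*

Given $\tau^2$, the prior pulls the predictive mean towards zero by $\kappa|\bar r_n|$, where $\kappa$ is the usual shrinkage factor. The likelihood of $\tau^2$ contains the factor $\exp\{-n\kappa\bar r_n^2/(2\sigma^2)\}$. A pull larger than $\varepsilon$ therefore has a cost exponential in $\varepsilon|\bar r_n|$. Taking $\tau^2$ of order $\bar r_n^2$ has only a polynomial cost. The proof consists of this comparison.

### 3.2 Estimated Variance

The comparison has explicit constants, so the hyperparameters may vary with the data.

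**Theorem 2 (Robustness with estimated variance).** *Let $n\ge2$ and $|\bar r_n^{(m)}|\to\infty$, and suppose that*
$$\widehat\varsigma_m^2:=\frac1n\sum_{i=1}^n\big(r_i^{(m)}-\bar r_n^{(m)}\big)^2\to\varsigma^2\in(0,\infty).$$
*Fix $\Delta\in\mathbb R$, put $r^{(m)}_{n+1}=\bar r_n^{(m)}+\Delta$, and replace $\sigma^2$ in (1) by*
$$\sigma_m^2=\frac1n\sum_{i=1}^{n+1}\big(r_i^{(m)}-\bar r_{n+1}^{(m)}\big)^2,$$
*where $\bar r_{n+1}^{(m)}$ is the mean of all $n+1$ residuals. Then the score (2) satisfies*
$$s\big(\bar r_n^{(m)}+\Delta,\mathbf r_{1:n}^{(m)}\big)\to h_{n,\varsigma}(|\Delta|),$$
*where*
$$h_{n,\varsigma}(u)=-\varphi(u;V(u)),\qquad V(u)=\Big(1+\frac1n\Big)\Big(\varsigma^2+\frac{u^2}{n+1}\Big).$$
*The function $h_{n,\varsigma}$ is strictly increasing on $[0,\infty)$. The limit is unchanged if $\gamma$ is replaced by any sequence $\gamma_m\to\gamma_*\in(0,\infty)$.*

The last sentence slightly extends ACC's statement, which keeps $\gamma$ fixed. It covers the choice $\gamma_m=\sigma_m^2/n$ made in their experiments.

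### 3.3 Empirical Bayes Prediction Sets

**Theorem 3 (Interval property).** *For the score (3), any $n\ge4$ and any $\alpha\in[0,1)$, the set $\mathcal C_\alpha$ is the intersection of $\mathcal Y$ with an interval.*

As in ACC, the proof rests on a Lipschitz bound for the centre $c$. The simplification is to regard $c$ as a function of the mean and its standard error. It is 2-Lipschitz in each of these, and each is $1/n$-Lipschitz in a single residual. This gives the constant $4/n$ and accounts for the threshold $n\ge4$.

## 4. Related Work

**Prior–data conflict.** The rejection of a heavy-tailed prior by a distant observation is classical (Dawid, 1973; Pericchi & Smith, 1992; Pericchi & Sansó, 1995); see O'Hagan and Pericchi (2012) for a review. Dawid's approach requires a prior density for $\theta$ that is asymptotically flat under translations, together with a domination condition. To use it for (1), one must first derive these properties from the tail of $g$, allowing for a density that may be unbounded at zero. ACC instead use flatness of the marginal density, obtained from Cortinovis and Caron (2024). Our proof needs neither flatness property.

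**Shrinkage factors.** Conditioning on $\tau^2$ and working with $\kappa$ is standard (Carvalho et al., 2010). Zhai and Ročková (2026) use the resulting mixture form of the horseshoe predictive density. Exponential posterior tail bounds for $\kappa$ appear in Datta and Ghosh (2013) and Ghosh et al. (2016). Our inequality (5) is a crude bound of this type, applied at a threshold that shrinks with the observation.

The closest result is that of Ghosh and Chakrabarti (2014, Lemma A.3 and Remark A.1), who show that $x\,\mathbb E[\kappa\mid x]\to0$ as the observation $x$ diverges. Their bounds also track a vanishing global scale, and their standing assumptions require $w^\delta g(w)$ to be bounded on all of $(0,\infty)$, which Theorem 1 does not. Our observation is that the predictive density is the posterior mean of a *bounded* function. Convergence in probability is therefore enough, and no moment estimate is needed.

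**Shape of conformal sets.** Proving that a conformal set is an interval through a point common to all pairwise comparison regions is an idea of Bersson and Hoff (2024). Feng (2026) uses the same segment argument for star-shaped regions. ACC obtain the slightly smaller Lipschitz constant $2(n+\sqrt{n(n-1)})/n^2$ by a longer calculation, involving the Cauchy–Schwarz inequality and the roots of a quadratic. Shen et al. (2027) use a Lipschitz centre to obtain intervals for a different empirical Bayes score.

## 5. Discussion

The heavy tail enters the proof of Theorem 1 once, to ensure that the marginal likelihood decays more slowly than every exponential. Proposition 5 in the appendix shows that, for normal scale mixture priors, this condition is also necessary. The one estimate retained in the proof thus identifies exactly the priors in this class for which the conclusion holds.

## Appendix A. Proofs

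### A.1 Proofs of Section 3.1

**Proof of Theorem 1.** Write $\mu=\bar r_n^{(m)}$, $v=\sigma^2/n$ and $\kappa=v/(v+\gamma\tau^2)\in(0,1]$. The sample mean is sufficient. Given $\tau^2$, it has law $\mathcal N(0,v/\kappa)$, and the posterior of $\theta$ is $\mathcal N\big((1-\kappa)\mu,(1-\kappa)v\big)$. Hence
$$p\big(\mu+\Delta\mid\mathbf r^{(m)}_{1:n}\big)=\mathbb E_\mu\big[\varphi(\Delta+\kappa\mu;\ \sigma^2+v-\kappa v)\big],\tag{4}$$
where $\mathbb E_\mu$ and $\mathbb P_\mu$ refer to the posterior of $\tau^2$. This posterior has density $Lg/Z(\mu)$, with
$$L=\sqrt\kappa\,e^{-\kappa\mu^2/(2v)},\qquad Z(\mu)=\int_0^\infty Lg\,d\tau^2.$$

Take $|\mu|$ so large that $\gamma\mu^2\ge v$ and $g(w)\ge\frac C2w^{-\delta}$ for all $w\ge\mu^2$. For $\tau^2\in[\mu^2,2\mu^2]$ we have $v/(3\gamma\mu^2)\le\kappa\le v/(\gamma\mu^2)$. Integrating over this interval alone gives
$$Z(\mu)\ \ge\ \mu^2\cdot\sqrt{\frac{v}{3\gamma\mu^2}}\;e^{-1/(2\gamma)}\cdot\frac C2(2\mu^2)^{-\delta}\ =\ K|\mu|^{1-2\delta},$$
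where $K=2^{-\delta-1}C\sqrt{v/(3\gamma)}\,e^{-1/(2\gamma)}$.

Fix $\varepsilon>0$. Wherever $\kappa|\mu|>\varepsilon$, we have $L\le e^{-\varepsilon|\mu|/(2v)}$. As $g$ integrates to one,
$$\mathbb P_\mu(\kappa|\mu|>\varepsilon)\ \le\ \frac{e^{-\varepsilon|\mu|/(2v)}}{Z(\mu)}\ \le\ K^{-1}|\mu|^{2\delta-1}e^{-\varepsilon|\mu|/(2v)}\ \longrightarrow\ 0.\tag{5}$$

Thus $\kappa\mu$, and therefore also $\kappa$, tends to zero in posterior probability. The integrand in (4) is a continuous function of $(\kappa\mu,\kappa)\in\mathbb R\times[0,1]$, bounded by $(2\pi\sigma^2)^{-1/2}$. So (4) tends to $\varphi(\Delta;\sigma^2+v)=-h_n(|\Delta|)$. Finally, $h_n$ is strictly increasing because a centred normal density is strictly decreasing on $[0,\infty)$. ∎

### A.2 Proofs of Section 3.2

**Proof of Theorem 2.** Appending a point at offset $\Delta$ from the mean raises the centred sum of squares by $n\Delta^2/(n+1)$. Therefore
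$$\sigma_m^2=\widehat\varsigma_m^2+\frac{\Delta^2}{n+1}\to\varsigma^2+\frac{\Delta^2}{n+1}>0.$$
Apply (4) and (5) with hyperparameters $\sigma_m^2$ and $\gamma_m$; fixed $\gamma$ is a special case. The quantities $\gamma_m$, $v$ and $K$ have finite positive limits. So (5) is valid for large $m$, and its right-hand side still tends to zero.

The two arguments of $\varphi$ in (4) then converge in posterior probability to $\Delta$ and $V(|\Delta|)$. The bound $(2\pi\sigma_m^2)^{-1/2}$ on the integrand has a finite limit, so (4) tends to $\varphi(\Delta;V(|\Delta|))$.

Both $V(u)$ and $u^2/V(u)$ are strictly increasing on $[0,\infty)$, and hence so is $h_{n,\varsigma}$. ∎

### A.3 Proofs of Section 3.3

**Lemma 4.** *The centre $c:\mathbb R^n\to\mathbb R$ in (3) is $(4/n)$-Lipschitz in each coordinate.*

**Proof.** For $\mathbf u\in\mathbb R^n$, let $\mu$ be its mean and let $b=\widehat\sigma/\sqrt n=\|\mathbf u-\mu\mathbf 1\|_2/n$. By (3),
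$$c=\begin{cases}\mu-b^2/\mu,&|\mu|>b,\\[2pt] 0,&|\mu|\le b.\end{cases}$$
With either of $\mu,b$ held fixed, this is a continuous, piecewise smooth function of the other. On the region $|\mu|>b$,
$$|\partial_\mu c|=1+b^2/\mu^2\le2,\qquad|\partial_b c|=2b/|\mu|\le2,$$
and elsewhere $c$ vanishes. So $c$ is 2-Lipschitz in each of $\mu$ and $b$.

Changing one coordinate of $\mathbf u$ by $t$ moves $\mu$ by $|t|/n$. It moves $b$ by at most $|t|/n$, because $\mathbf u\mapsto\mathbf u-\mu\mathbf 1$ is an orthogonal projection. Hence $c$ moves by at most $4|t|/n$. ∎

**Proof of Theorem 3.** Put $r_0=c(\mathbf r_{1:n})$, so that $s_{n+1}(r)=|r-r_0|$ and $\rho(r_0)=1$. Since $n\ge4$, Lemma 4 shows that every $s_i$ is 1-Lipschitz. If $r'$ lies between $r_0$ and $r$, and $s_i(r)\ge s_{n+1}(r)$, then
$$s_i(r')\ \ge\ s_i(r)-|r-r'|\ \ge\ |r-r_0|-|r-r'|\ =\ s_{n+1}(r').$$
Thus $\rho(r')\ge\rho(r)$. The set $\{\rho>\alpha\}$ contains the segment from $r_0$ to each of its points, so it is an interval. Translating by $f(\mathbf x_{n+1})$ and intersecting with $\mathcal Y$ gives $\mathcal C_\alpha$. ∎

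### A.4 Additional Results

The following two results concern sharpness and are not used above.

**Proposition 5.** *In (1), let $\tau^2$ have an arbitrary probability distribution $G$ on $[0,\infty)$, and set $Z(\mu)=\int L\,dG$ with $L$ as in §A.1. The conclusion of Theorem 1 holds if and only if $\log Z(\mu)=o(|\mu|)$ as $|\mu|\to\infty$.*

**Proof.** Identity (4) and the first inequality in (5) hold for every $G$. If $\log Z(\mu)=o(|\mu|)$, that bound tends to zero and the proof of Theorem 1 goes through.

Conversely, assume the conclusion of Theorem 1 and let $\mu\to+\infty$. The predictive densities of $R_{n+1}-\mu$ converge pointwise to a centred normal density. By Scheffé's lemma they converge in $L^1$, so the predictive probability of $\{R_{n+1}>\mu\}$ tends to $1/2$. By (4), this probability is at most
$$\mathbb E_\mu\,\Phi\Big(\frac{-\kappa\mu}{\sqrt{\sigma^2+v}}\Big)\ \le\ \frac12-\Big[\frac12-\Phi\Big(\frac{-\varepsilon}{\sqrt{\sigma^2+v}}\Big)\Big]\,\mathbb P_\mu(\kappa\mu>\varepsilon)$$
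for each $\varepsilon>0$, where $\Phi$ is the standard normal distribution function. Hence $\kappa\mu\to0$ in posterior probability, and bounded convergence gives
$$\frac{Z(\mu+1)}{Z(\mu)}=\mathbb E_\mu\,e^{-\kappa(2\mu+1)/(2v)}\to1.$$
Summing logarithms yields $\log Z(k)=o(k)$ along the positive integers. The claim follows because $Z$ is even and decreasing in $|\mu|$. ∎

**Example 6 (Theorem 3 fails for $n=3$).** Take $\mathbf r_{1:3}=(1,1,1.92)$, $\alpha=1/4$ and $\mathcal Y=\mathbb R$. The centre $r_0=c(\mathbf r_{1:3})$ lies in $(1.258,1.259)$ and is accepted.

At $r=-0.66$ we have $c(1,1,r)=0$. Then $s_3=1.92>1.919>s_4$, so $r$ is accepted.

At $r=-0.5$ we have $c(1,1,r)=1/6$ and $c(1,1.92,r)\in[0,1]$. Then $s_1=s_2\le1$ and $s_3<1.754<1.758<s_4$, so $\rho(r)=1/4$ and $r$ is rejected.

A rejected point lies between two accepted ones, so the prediction set is not an interval.
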